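# Degenerate Forcing Terms for Neumann Problems with Discontinuous Periodic Nonlinearities

Claude

*Autonomous unpublished manuscript*

The Neumann problem $-\Delta u=g(u)+h$, with $g$ bounded, measurable, periodic and of mean zero, is solvable as an inclusion whenever $h\in L^2$ has mean zero. We ask whether, for discontinuous $g$, there is such an $h$ for which adding any nonzero constant destroys solvability. Suppose that $g$ jumps up by $J$ once per period and is $C^{1,1}$ with negative derivative in between. Then such an $h$ exists on a given bounded smooth domain exactly when the dimension is at least two. In the plane neither $e^{h/J}$ nor $e^{-h/J}$ can be integrable, and on simply connected domains the constant $J$ is sharp. On a ball, $h$ can be chosen bounded exactly when the dimension is at least three.

## 1. INTRODUCTION

This paper is concerned with the problem

$$-\Delta u=g(u)+h(x)+\lambda\ \text{ in }\Omega,\qquad \partial_\nu u=0\ \text{ on }\partial\Omega. \tag{N$_\lambda$}$$

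Here $\Omega\subset\mathbb R^N$ is a bounded connected $C^\infty$ domain, $h\in L^2(\Omega)$ has mean zero, $\lambda\in\mathbb R$, and $g$ is periodic, of mean zero, and discontinuous. Solutions are understood in the sense of Chang [5], with the gaps of $g$ filled in.

Costa and Gonçalves [6, Theorem 8] proved that (N$_0$) is solvable for every bounded measurable $g$ of this kind. Multiplicity for locally Lipschitzian periodic functionals was later studied in [11]. Our question is whether the restriction $\lambda=0$ is ever necessary. We call $h$ *degenerate* if (N$_\lambda$) is solvable only for $\lambda=0$.

One might expect an upward jump of $g$ to rule this out. It puts a sharp crest in the potential, which should trap the minimizers against a small constant force. We show that the outcome depends on the dimension and on the size of $h$. Let $g$ have one upward jump $J$ per period and be $C^{1,1}$ with negative derivative in between.

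* If $N=1$, no $h$ is degenerate.
* If $N\ge2$, degenerate $h\in L^2$ exist on every $\Omega$.
* If $N=2$, every degenerate $h$ satisfies $\int e^{h/J}=\int e^{-h/J}=\infty$. If $\Omega$ is simply connected, there is one with $\int e^{|h|/J'}<\infty$ for all $J'>J$.
* If $N\ge3$ and $\overline\Omega$ is diffeomorphic to a closed ball, there is a bounded degenerate $h$.

The negative statements need only one upward jump, with $g$ Lipschitzian on each side of it. No smallness is assumed.

The paper is arranged as follows. Section 2 states the main results and the two propositions behind the construction. Section 3 treats the two sawtooth nonlinearities; an explicit example there shows that the direction of the jump matters. The results of Section 2 are proved in Section 4.

For the forced pendulum the admissible values of $\lambda$ form an interval (cf. [7, 10]). Whether it can reduce to a point is the classical degeneracy problem; see Mawhin [9] and Ortega and Tarallo [14]. Those works concern continuous $g$, and we know of no earlier answer in the presence of a jump. Several of our ideas have precedents. The alternative between a foliation by minimizers and a gap comes from Moser [13] and Bangert [3]. Monneau and Weiss [12] used the instability caused by an upward jump to exclude singular free boundary points of minimizers for $\Delta u=-\chi_{\{u>0\}}$. Freezing the integer part of the unknown is the device of Aubry's piecewise parabolic model [2]. Finally, for the sawtooth our construction reduces to a level set nonlocal mean curvature of the kind used in Cabré's calibrations [4].

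## 2. GENERAL FRAMEWORK: MAIN RESULTS

We normalize the period to be $1$, which does not affect the ratio $h/J$. Throughout we assume

$(g_0)$ $g:\mathbb R\to\mathbb R$ is bounded, measurable and $1$-periodic, with $\int_0^1g=0$.

Let $\underline g(t)$ and $\overline g(t)$ be the lower and upper limits of $g(s)$ as $s\to t$, $s\ne t$. A *solution* of (N$_\lambda$) is a function $u\in H^2(\Omega)$ with $\partial_\nu u=0$ and

$$-\Delta u-h-\lambda\in[\underline g(u),\overline g(u)]\quad\text{a.e. in }\Omega .$$

Write $L^2_0$ for the functions in $L^2(\Omega)$ of mean zero, and put

$$\Phi(u)=\int_\Omega\Big(\tfrac12|\nabla u|^2-G(u)-hu\Big)dx,\qquad G(s)=\int_0^sg,\quad u\in H^1(\Omega).$$

We use two facts from [5] and [6, Section 3]. Every local minimizer of $\Phi-\lambda\int u$ solves (N$_\lambda$). If $h\in L^2_0$, then $\Phi$ attains its infimum.

Consider the following increasingly strong hypotheses.

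$(g_1)$ At some $s_0$ the one-sided limits of $g$ exist, and $J=g(s_0+)-g(s_0-)>0$.

$(g_2)$ $(g_1)$ holds, and $g$ is Lipschitzian on $(s_0-\delta,s_0)$ and on $(s_0,s_0+\delta)$ for some $\delta>0$.

$(g_3)$ On $(0,1)$, $g$ agrees with some $\gamma\in C^{1,1}[0,1]$ such that $\gamma'<0$ in $(0,1)$. Here $s_0=0$ and $J=\gamma(0)-\gamma(1)$.

**THEOREM 1.** *Let $h\in L^2_0$ and assume one of the following:*

(a) *$N\le2$, $(g_1)$ holds, and $h$ is bounded above or bounded below;*

(b) *$N=1$ and $(g_2)$ holds;*

(c) *$N=2$, $(g_2)$ holds, and $e^{h/J}$ or $e^{-h/J}$ is integrable.*

*Then* (N$_\lambda$) *is solvable for all $\lambda$ in a neighborhood of $0$.*

**THEOREM 2.** *Assume $(g_3)$ and $N\ge2$. Then there is a degenerate $h\in L^2_0$.*

**THEOREM 3.** *Assume $(g_3)$.*

(i) *If $N=2$, $\Omega$ is simply connected, and $x_0\ne x_1$ are points of $\partial\Omega$, there is a degenerate $h\in L^2_0$ with*

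$$h(x)-2J\log\frac{|x-x_1|}{|x-x_0|}\in L^\infty(\Omega).$$

(ii) *If $N\ge3$ and $\overline\Omega$ is diffeomorphic to a closed ball, there is a bounded degenerate $h\in L^2_0$.*

*Remarks.* (1) In Theorem 3(i), $e^{|h|/J}$ belongs to weak $L^1$. Thus in Theorem 1(c) one can neither increase $J$ nor replace $L^1$ by weak $L^1$.

(2) We do not know whether the topological hypotheses of Theorem 3 are needed, or whether Theorem 2 extends to several jumps per period.

The construction prescribes the order in which the points of $\Omega$ cross the jump, and recovers $h$ afterwards. For a finite set $S\subset\overline\Omega$ let $\rho(x)=\prod_{p\in S}|x-p|$. Let $\mathcal O^m$ be the class of smooth functions $c$ on $\overline\Omega\setminus S$ with $|D^jc|\le C_j\rho^{m-j}$ for all $j\ge0$. A *sweep of order* $\beta\in(1,2]$ is a function $\psi\in C^1(\overline\Omega)$ with range $[0,1]$ such that, for some $S$,

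$$\partial_\nu\psi=0,\qquad \nabla\psi\in\mathcal O^{\beta-1},\qquad |\nabla\psi|\ge c\rho^{\beta-1}\quad(c>0).$$

The level sets of $\psi$ are null, and $\psi^{-1}\{0,1\}\subset S$. We write $E_t=\{\psi<t\}$.

**PROPOSITION 4.** *Assume $(g_3)$ and let $\psi$ be a sweep. There is a continuous curve $t\mapsto z_t\in C(\overline\Omega)$, $0\le t\le1$, bounded in every $W^{2,q}$, $q<\infty$, with $z_0=0$ and $z_1=1$, such that the functions $a(x)=z_{\psi(x)}(x)$ and $u_t=z_t-a$ satisfy*

$$u_t\notin\mathbb Z,\quad \lfloor u_t\rfloor=1_{E_t}-1,\quad -\Delta z_t=g(u_t)-g(u_0)\quad\text{a.e.},\qquad \partial_\nu z_t=0. \tag{1}$$

*If $a\in H^2(\Omega)$ and $\partial_\nu a=0$, then $h=\Delta a-g(-a)$ belongs to $L^2_0$ and is degenerate.*

The dimension enters through the regularity of $a$.

**PROPOSITION 5.** *In Proposition 4 one has $a\in H^2(\Omega)$ and $\partial_\nu a=0$ in each of the following cases.*

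(A) *$N\ge2$ and $\psi$ has order $6/5$.*

(B) *$N\ge3$, $\psi\in C^\infty(\overline\Omega)$ has order $2$, and $S$ consists of a nondegenerate minimum $x_0$ and a nondegenerate maximum $x_1$. In this case $\Delta a$ is bounded.*

(C) *$N=2$ and $\psi=|\zeta|^2/(1+|\zeta|^2)$, where $\zeta$ maps $\Omega$ conformally onto the upper half plane, $\zeta(x_0)=0$ and $\zeta(x_1)=\infty$. In this case $\Delta a-2J\log(|x-x_1|/|x-x_0|)$ is bounded.*

*Remark.* (3) Conformal maps between smooth Jordan domains extend to diffeomorphisms of the closures [15, Theorems 3.5 and 3.6]. Hence the function in (C) is a smooth sweep of order $2$, whose only critical points $x_0,x_1$ are nondegenerate.

Last, we recall some linear theory (cf. [1, 8]). For $L>0$ let $K=(L-\Delta)^{-1}$ with Neumann conditions. Its kernel satisfies $k(x,y)\ge c_0>0$. It is at most $C|x-y|^{2-N}$ if $N\ge3$, and at most $C(1+|\log|x-y||)$ if $N=2$. The solution of $(L-\Delta)W=F$, $\partial_\nu W=\omega$ satisfies, for $1<q<\infty$,

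$$W(x)=\int_\Omega k(x,\cdot)F+\int_{\partial\Omega}k(x,\cdot)\,\omega,\qquad \|W\|_{2,q}\le C_q\big(\|F\|_q+\|\omega\|_{1,q}\big), \tag{2}$$

where all norms are taken over $\Omega$.

## 3. APPLICATIONS

Theorems 1–3 immediately give the following answer to our question.

**COROLLARY 6.** *Assume $(g_3)$. A degenerate $h\in L_0^2$ exists if and only if $N\ge2$. If $\Omega$ is a ball, a bounded one exists if and only if $N\ge3$.*

**APPLICATION 1.** Let $g(s)=J(\frac12-s+\lfloor s\rfloor)$, the sawtooth with upward jumps, and take $L=J$. Then (1) reads $(J-\Delta)z_t=J1_{E_t}$. Consequently every sweep as in Proposition 5 yields the explicit degenerate forcing term

$$h=\Delta a-J\big(a-\tfrac12\big),\qquad a(x)=J\int_{\{y:\ \psi(y)<\psi(x)\}}k(x,y)\,dy .$$

**APPLICATION 2.** The sawtooth with downward jumps shows that the sign of $J$ in Theorem 1 is essential, even for analytic $h$.

**THEOREM 7.** *Let $g(s)=s-\lfloor s\rfloor-\frac12$ and $\Omega=(0,\pi/2)$. Then $h=\frac32\cos2x$ is degenerate.*

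*Proof.* For $0\le t\le\pi/2$ set

$$u_t(x)=\begin{cases}\cos x\,(\cos x-\cos t),& x\le t,\\ \sin x\,(\sin t-\sin x),& x\ge t.\end{cases}$$

This function is $C^1$ and satisfies the boundary conditions. In $\Omega$ it lies in $(0,1)$ for $x<t$ and in $(-1,0)$ for $x>t$. Substitution shows that it solves (N$_0$). Moreover $u_{\pi/2}=u_0+1$.

Let $v$ solve (N$_\lambda$), so that $-v''=v-\frac12-\xi+h+\lambda$ with $\lceil v\rceil-1\le\xi\le\lfloor v\rfloor$. Choose $u=u_t+n$, $n\in\mathbb Z$, with the same mean as $v$. Then $y=v-u$ satisfies

$$-y''=y-(\xi-\lfloor u\rfloor)+\lambda,\qquad(\xi-\lfloor u\rfloor)\,y\ge0 .$$

The first positive Neumann eigenvalue is $4$, so $\int y'^2\le\int y^2\le\frac14\int y'^2$. Thus $y=0$. Since $u\notin\mathbb Z$ a.e., we get $\xi=\lfloor u\rfloor$ a.e., and so $\lambda=0$. ∎

## 4. PROOFS OF MAIN RESULTS

*Proof of Theorem 1.* The substitution $(u,g,h,\lambda)\mapsto(-u,-g(-\,\cdot),-h,-\lambda)$ preserves $J$. So we may assume that $h$ is bounded above in (a), and that $e^{h/J}$ is integrable in (c). By translation we take $s_0=0$. Let $\mathcal M=\mathcal M+1$ be the set of minimizers of $\Phi$.

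*Step 1: it suffices to show that no $u\in\mathcal M$ has $\max u=0$.* Modulo constants, $\mathcal M$ is bounded in $H^2$, which embeds compactly in $C(\overline\Omega)$. Hence $L^2$ convergence in $\mathcal M$ implies uniform convergence, and

$$\mathcal M_0=\{u\in\mathcal M:-1\le\max u\le0\}$$

is nonempty and compact. If the maximum $0$ does not occur, neither does $-1$. Then $\mathcal M\setminus\mathcal M_0$ is closed in $L^2$ and lies at a distance $2\delta>0$ from $\mathcal M_0$.

Let $U$ and $U'$ be the sets of $u\in H^1$ whose $L^2$ distance from $\mathcal M_0$ is at most $\delta$ and exactly $\delta$, respectively. Both are bounded in $L^2$ and weakly sequentially closed. The infimum of $\Phi$ on $U'$ is therefore attained, and exceeds $\min\Phi$. For small $|\lambda|$ the minimum of $\Phi-\lambda\int u$ on $U$ is thus attained outside $U'$, at a local minimizer.

*Step 2: two inequalities.* Suppose that $u\in\mathcal M$ has maximum $0$ at $p\in\overline\Omega$. We introduce a coordinate $y\in B_R$ centered at $p$, with $R$ small. If $p\in\Omega$ we use a translation. If $p\in\partial\Omega$ we map a half ball conformally onto a neighborhood of $p$ in $\overline\Omega$, with Jacobian $1$ at the origin (isometrically if $N=1$), and extend all functions evenly. In either case the Jacobian is $w=1+O(|y|)$, and $v=-u$ satisfies

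$$v\in H^2(B_R),\qquad v\ge0=v(0),\qquad \Delta v\le w\,(h+\sup|g|).$$

Writing $[\,\cdot\,]_r$ for the average over $B_r$, the average of $v$ over $\partial B_r$ equals

$$\int_0^r\frac\varrho N\,[\Delta v]_\varrho\,d\varrho . \tag{3}$$

Let $\eta$ be radial and Lipschitzian, with $0\le\eta\le1$ and $\eta=0$ outside $B_R$. Write $G=G_*+Js_+$ and $g_*=g-J1_{(0,\infty)}$, with $g_*(0)=g(0-)$. By conformal invariance of the Dirichlet integral, minimality gives, for $\varepsilon\in\mathbb R$,

$$J\int w(\varepsilon\eta-v)_+\le\varepsilon\int\nabla u\cdot\nabla\eta+\frac{\varepsilon^2}2\int|\nabla\eta|^2-\int w\,[G_*(u+\varepsilon\eta)-G_*(u)].$$

The left side vanishes for $\varepsilon<0$. Adding the inequalities for $\varepsilon>0$ and $-\varepsilon$, we obtain

$$J\int w(\varepsilon\eta-v)_+\le\varepsilon^2\int|\nabla\eta|^2+\varepsilon\,(\operatorname{osc}g_*)\int w\eta, \tag{4}$$

where the oscillation is taken over $[-\varepsilon-\max_{\operatorname{supp}\eta}v,\ \varepsilon]$.

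Under $(g_2)$, $g_*$ is Lipschitzian near $0$. Letting $\varepsilon\uparrow0$ then shows that $\int\nabla u\cdot\nabla\eta\le\int wg_*(u)\eta$. Hence, for small $\varepsilon>0$,

$$J\int w(\varepsilon\eta-v)_+\le\frac{\varepsilon^2}2\int|\nabla\eta|^2+C\varepsilon^2\int\eta^2 . \tag{5}$$

*Step 3: the contradiction.* In case (a), (3) gives $[v]_r\le Mr^2$ for some $M>0$. Since $N\le2$, there is a compactly supported radial cutoff $\eta_0$, equal to $1$ on $B_1$, with $\int|\nabla\eta_0|^2<J|B_1|/(4M)$. Take $\eta=\eta_0(y/r)$ and $\varepsilon=2Mr^2$ in (4), divide by $\varepsilon r^N$, and let $r\to0$. As $g_*$ is continuous at $0$, we get $J|B_1|/2\le2M\int|\nabla\eta_0|^2$, which is false.

In case (b), $v\in C^1$ and $v'(0)=0$. Fix $\eta$ equal to $1$ near $0$. For each $\theta>0$ we have $v\le\theta|y|$ near $0$, so the left side of (5) is at least $J\varepsilon^2/\theta$ for small $\varepsilon$. This is impossible when $\theta$ is small.

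In case (c), $h\in L^2$ gives $\varrho\,[|h|]_\varrho\le C$. By Jensen's inequality,

$$[\Delta v]_\varrho\le[h]_\varrho+C\le2J\log\frac1\varrho+J\log\int_{B_\varrho}e^{h/J}+C .$$

The middle term tends to $-\infty$ as $\varrho\to0$. So, given $M>0$, we have $[\Delta v]_\varrho\le2J(\log(R/\varrho)-M-1)$ for small $\varrho$. Integrating (3), we find for small $r$

$$[v]_r\le\tfrac J4r^2(\Lambda-M),\qquad\Lambda=\log(R/r).$$

Take $\varepsilon=\frac J2r^2\Lambda$ and $\eta=\min\{1,\Lambda^{-1}\log_+(R/|y|)\}$. Then $\int|\nabla\eta|^2=2\pi/\Lambda$ and $\int\eta^2\le C/\Lambda^2$. Restricting the left side of (5) to $B_r$ and dividing by $\pi J^2r^4/4$ gives

$$(1-Cr)(\Lambda+M)\le\Lambda+C,$$

with $C$ independent of $M$. Letting $r\to0$ yields $M\le C$, a contradiction. ∎

From now on $(g_3)$ holds. Off the integers we write

$$g(s)=J\lfloor s\rfloor-b(s).$$

The function $b$ is continuous and strictly increasing on $\mathbb R$, and $b(s+1)=b(s)+J$. In the definition of $K$ we let $L$ be the Lipschitz constant of $b$.

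*Proof of Proposition 4.* Let $\mathcal A=\{a\in C(\overline\Omega):0\le a\le1\}$. For $a\in\mathcal A$ and $0\le t\le 1$, the problem

$$-\Delta z+b(z-a)-b(-a)=J1_{E_t},\qquad\partial_\nu z=0 \tag{6}$$

is the Euler equation of a coercive, strictly convex functional. Call its solution $z_t^a$. Clearly $z^a_0=0$ and $z^a_1=1$.

For $t<t'$ put $y=z^a_{t'}-z^a_t$. Testing the difference of the equations with the negative part of $y$ gives $y\ge0$. Then $(L-\Delta)y\ge J1_{E_{t'}\setminus E_t}$, so $y>0$ on $\overline\Omega$. In particular $0\le z_t^a\le1$ and $|\Delta z_t^a|\le J$. The $z^a_t$ are therefore bounded in every $W^{2,q}$ and in $C^1$.

If $d=\max y$, it follows that $y\ge d/2$ on a set of measure at least $cd^N$. Integrating the equations gives

$$cd^N\min_s\,[b(s+d/2)-b(s)]\le J|E_{t'}\setminus E_t| .$$

Thus the functions $(x,t)\mapsto z_t^a(x)$, $a\in\mathcal A$, are equicontinuous. By uniqueness they depend continuously on $a$. Schauder's theorem now provides $a\in\mathcal A$ with $a(x)=z^a_{\psi(x)}(x)$.

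Put $z_t=z_t^a$. Where $0<\psi(x)<1$, the number $u_t(x)=z_t(x)-z_{\psi(x)}(x)$ lies in $(-1,1)$ and has the sign of $t-\psi(x)$. Together with (6), this proves (1).

Suppose that $a\in H^2$ and $\partial_\nu a=0$. Then each $u_t$ solves (N$_0$) with $h=\Delta a-g(-a)$. Extend the family continuously by $u_{t+1}=u_t+1$. Let $v$ solve (N$_\lambda$), so that

$$-\Delta v+b(v)=J\xi+h+\lambda,\qquad\lceil v\rceil-1\le\xi\le\lfloor v\rfloor .$$

The difference $v-u_t$ has bounded Laplacian and zero normal derivative, so it is continuous on $\overline\Omega$. Choose $t$ with $\min(v-u_t)=0$. Since $u_t\notin\mathbb Z$ a.e., we have $\xi\ge\lfloor u_t\rfloor$ a.e. Hence $(L-\Delta)(v-u_t)\ge\lambda$, so $v-u_t\ge\lambda/L$, and $\lambda\le0$. Choosing instead $\max(v-u_t)=0$ gives $\lambda\ge0$.

Finally, by [6, Theorem 8], (N$_\lambda$) is solvable when $-\lambda$ is the mean of $h$. That mean is therefore zero. ∎

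*Proof of Proposition 5.* A dot denotes $\partial_t$. For a curve $U_t$ in a Banach space, a bound $\|\dot U\|\le M$ means that $\|U_{t'}-U_t\|\le\int_t^{t'}M$ whenever $0<t<t'<1$. Put $\tau(t)=\operatorname{dist}(t,\psi(S))$ and $V_t=K1_{E_t}$.

*Step 1: removing the singularity of $V_t$ along $\{\psi=t\}$.* Let $\ell=\kappa\rho^\beta$, with $\kappa>0$ small, and set

$$\sigma=(t-\psi)/\ell,\qquad A_t=\{0\le\sigma\le1\}.$$

Since $\tau(\psi)\le C\rho^\beta$, we have

$$\tau(t)\le C\rho^\beta\quad\text{on }A_t . \tag{7}$$

From $\nabla\sigma=-\ell^{-1}(\nabla\psi+\sigma\nabla\ell)$ we obtain, for $c\in\mathcal O^2$ and $j=2,3$,

$$\Delta(c\sigma^j)=j(j-1)\,c\,\ell^{-2}|\nabla\psi|^2\sigma^{j-2}+c'\sigma^{j-1}+c''\sigma^j,\qquad c',c''\in\mathcal O^0 .$$

Take $c_2=\ell^2/(2|\nabla\psi|^2)\in\mathcal O^2$, and choose $c_3\in\mathcal O^2$ to cancel the term linear in $\sigma$. Then $\Delta(c_2\sigma^2+c_3\sigma^3)-1$ is a combination of $\sigma^2$ and $\sigma^3$ with coefficients in $\mathcal O^0$.

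Let $\chi$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Define

$$P_t=(c_2\sigma_+^2+c_3\sigma_+^3)\chi(\sigma),\qquad W_t=V_t+P_t .$$

The $P_t$ are bounded in $W^{2,\infty}$, and $P_t$ and $\nabla P_t$ vanish on $\{\psi=t\}$. Extend $\nu$ smoothly to $\overline\Omega$. Since $\partial_\nu\psi=0$, the function $W$ is given by (2) with

$$F=1_{E_t}-\Delta P+LP,\qquad\omega=\nu\cdot(\nabla P+\dot P\,\nabla\psi).$$

Both $F$ and $\omega$ are finite sums of terms $c(x)\phi(\sigma)$, where $\phi\in C^{1,1}(\mathbb R)$ and $\phi'$ is supported in $[0,1]$. For $F$ this follows from the choice of $c_2,c_3$, and the coefficients are in $\mathcal O^0$. For $\omega$ it follows from $\nabla\sigma+\dot\sigma\nabla\psi=-\sigma\nabla\ell/\ell$, and the coefficients are in $\mathcal O^1$. Hence, for $j=1,2$,

$$|\partial_t^jF|+\rho^{-1}|\partial_t^j\omega|+\rho^{-2}|\partial_t^jP|\le C\rho^{-j\beta}1_{A_t},\qquad|\nabla\dot\omega|\le C\rho^{-\beta}1_{A_t}. \tag{8}$$

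*Step 2: estimates for $W$.* We claim that $W$ is a $C^1$ curve in $C(\overline\Omega)$ on $(0,1)$, and that

$$\|\dot W\|_\infty\le CM_0,\qquad\|\nabla\dot W\|_\infty\le CM_1,\qquad\|\ddot W\|_\infty\le CM_2, \tag{9}$$

where

| Case | $M_0$ | $M_1$ | $M_2$ |
|---|---|---|---|
| (A) | $1$ | $\tau^{-2/5}$ | $\tau^{-2/5}$ |
| (B) | $1$ | $\tau^{-1/2}$ | $\tau^{-1}$ |
| (C) | $\log(1/\tau)$ | $\tau^{-1/2}$ | $\tau^{-1}$ |

These functions are locally integrable on $(0,1)$. By Fubini's theorem and Minkowski's inequality, it suffices to estimate (2) with the differentiated data.

In case (A), for every $\alpha<2$,

$$\sup_x\Big(\int_\Omega k(x,\cdot)\rho^{-\alpha}+\int_{\partial\Omega}k(x,\cdot)\rho^{1-\alpha}\Big)<\infty .$$

With $\alpha=6/5$ this bounds $\dot W$. On $A_t$, (7) gives

$$\rho^{-2\beta}\le C\tau^{-2/5}\rho^{-48/25},\qquad\rho^{-\beta}\le C\tau^{-2/5}\rho^{-18/25}.$$

The first inequality bounds $\ddot W$. The second bounds $\|\dot W\|_{2,q}$ for $N<q<25N/18$, and hence bounds $\nabla\dot W$.

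In cases (B) and (C) put $r=\tau^{1/2}$. Let $i=0$ if $t\le\frac12$ and $i=1$ otherwise. We have $\psi\asymp|x-x_0|^2$ and $1-\psi\asymp|x-x_1|^2$. For small $\kappa$ it follows that $A_t\subset B_{Cr}(x_i)$ and that $\rho\asymp r$ on $A_t$. Thus $\|\dot W\|_{2,q}\le C_qr^{N/q-2}$ for $1<q<\infty$. For $1<q_1<N<q_2<\infty$ we also have

$$\|\nabla U\|_\infty\le C\big(r^{1-N/q_1}\|U\|_{2,q_1}+r^{1-N/q_2}\|U\|_{2,q_2}\big).$$

To see this, extend $U$ with compact support, bound $\nabla U$ by the Riesz potential of $|D^2U|$, and split that integral at distance $r$. This proves the bound on $\nabla\dot W$.

In case (B), the integrals of $k(x,\cdot)$ over $\Omega\cap B_{Cr}(x_i)$ and $\partial\Omega\cap B_{Cr}(x_i)$ are $O(r^2)$ and $O(r)$, respectively. Therefore $\|\partial_t^jW\|_\infty\le Cr^{2-2j}$, as claimed.

Case (C) requires a cancellation. Let $f$ map $\Omega$ conformally onto the unit disc, and put

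$$k_0(x,y)=-\frac1{2\pi}\log\Big(|f(x)-f(y)|\,\big|1-f(x)\overline{f(y)}\big|\Big).$$

Then $-\Delta_xk_0=\delta_y$ and $\partial_\nu k_0=-|f'|/2\pi$, so $k-k_0$ is bounded by (2). In the closed disc, $|p-p'|\le|1-p\overline{p'}|\le|p-p'|+1-|p'|^2$. Since $x_i\in\partial\Omega$, we deduce for $x\in\overline\Omega$ and $y\in\overline\Omega\cap B_{Cr}(x_i)$ that

$$k(x,y)=\frac1\pi\log\frac1{r+|x-x_i|}+O\Big(1+\log_+\frac r{|x-y|}\Big).$$

By (2) and (8), for $j=1,2$,

$$\partial_t^jW(x)=\frac{m^{(j)}(t)}\pi\log\frac1{r+|x-x_i|}+O(r^{2-2j}),$$

where

$$m(t)=\int_\Omega F+\int_{\partial\Omega}\omega=|E_t|+L\int_\Omega P_t .$$

In the coordinate $\zeta$, the set $E_t$ is a half disc of radius $\sqrt{t/(1-t)}$. So for $t\le\frac12$ its measure is a smooth function of $r$, with leading term

$$\frac{\pi r^2}{2|\zeta'(x_0)|^2}=\frac{2\pi r^2}{\Delta\psi(x_0)} .$$

For $t\ge\frac12$ the same argument applies to $\Omega\setminus E_t$ in the coordinate $-1/\zeta$. Also $\int|\partial_t^jP|\le Cr^{4-2j}$. Hence $m'=2\pi/|\Delta\psi(x_i)|+O(r)$ and $m''=O(1/r)$. This proves (9), and gives

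$$\dot W_t(x)=\frac2{|\Delta\psi(x_i)|}\log\frac1{r+|x-x_i|}+O(1)\qquad\text{in case (C)}. \tag{10}$$

By (8), in all cases $V=W-P$ is also a $C^1$ curve in $C(\overline\Omega)$, and it satisfies the first and third bounds in (9). In case (C), (10) shows moreover that $\|\dot V\|_2\le C$.

*Step 3: the nonlinear term.* By (6),

$$z_t=JV_t+Y_t,\qquad Y_t=K[Lz_t-b(u_t)+b(u_0)].$$

Since $u_t\notin\mathbb Z$ a.e., we have $0<b'(u_t)\le L$ a.e., and $t\mapsto b'(u_t)$ is continuous from $[0,1]$ into every $L^q$, $q<\infty$. The positive operators $T_tU=K[(L-b'(u_t))U]$ on $C(\overline\Omega)$ therefore satisfy

$$\|T_t\|=\max\big(1-K[b'(u_t)]\big)\le1-c_0\min_t\int_\Omega b'(u_t)<1 .$$

Now $z_{t'}-z_t=J(V_{t'}-V_t)+T_{t,t'}(z_{t'}-z_t)$, where $T_{t,t'}$ is defined using the divided difference of $b$ between $u_t$ and $u_{t'}$. By dominated convergence and (2), $T_{t,t'}\to T_t$ in norm as $t'\to t$. Thus $z$ is a $C^1$ curve in $C(\overline\Omega)$, with

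$$\dot z=J(1-T_t)^{-1}\dot V,\qquad\dot Y=J(1-T_t)^{-1}T_t\dot V .$$

It follows that $\|\dot z\|_\infty\le CM_0$, and then that $\|\nabla\dot Y\|_\infty\le CM_0$. It also follows that $\|\dot Y\|_\infty\le C$. In case (C) this uses $\|T_t\dot V\|_\infty\le C\|\dot V\|_2$.

For $t<t'$, the functions $u_t$ and $u_{t'}$ have the same integer part a.e. outside $E_{t'}\setminus E_t$. Since $\gamma\in C^{1,1}$,

$$|b'(u_{t'})-b'(u_t)|\le C|z_{t'}-z_t|+L1_{E_{t'}\setminus E_t}.$$

Applying $K$, we get

$$\|T_{t'}-T_t\|\le C\|z_{t'}-z_t\|_\infty+L\|V_{t'}-V_t\|_\infty\le C\int_t^{t'}M_0 .$$

Therefore $\|\ddot z\|_\infty+\|\ddot Y\|_\infty\le C(M_2+M_0^2)\le CM_2$. We conclude that

$$Z_t=z_t+JP_t=JW_t+Y_t$$

satisfies the bounds (9). In addition, $Z_t$ is bounded in every $W^{2,q}$, and $\Delta Z_t$ and $\dot Z_t-J\dot W_t$ are uniformly bounded.

*Step 4: restriction to $t=\psi(x)$.* In this step all functions of $(x,t)$ are evaluated at $t=\psi(x)$, after differentiation. There $Z=a$ and $\nabla Z=\nabla z$. Both $\nabla Z$ and $\dot Z$ are jointly continuous for $0<t<1$. So $a\in C^1(\overline\Omega\setminus S)$, and $\nabla a=\nabla z+\dot Z\nabla\psi$ is bounded and tangent to $\partial\Omega$.

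Let a superscript $\varepsilon$ denote mollification in $t$, and put $a^\varepsilon(x)=Z^\varepsilon_{\psi(x)}(x)$. On a compact subset of $\overline\Omega\setminus S$, this function is defined and of class $H^2$ for small $\varepsilon$, and it tends to $a$ in $C^1$. The chain rule and Step 3 give

$$|\Delta a^\varepsilon-\dot Z^\varepsilon\Delta\psi|\le C\big(1+M_1^\varepsilon(\psi)|\nabla\psi|+M_2^\varepsilon(\psi)|\nabla\psi|^2\big). \tag{11}$$

In cases (B) and (C) we have $|\nabla\psi|^2\le C\tau(\psi)$. The right side of (11) then converges, locally uniformly off $S$, to a bounded function.

In case (A), $M_1$ and $M_2$ belong to $L^2(0,1)$; extend them by zero. For any smooth function $\mu$,

$$\int_\Omega\mu(\psi)^2|\nabla\psi|^2=-\int_\Omega\Big(\int_0^\psi\mu^2\Big)\Delta\psi\le\|\mu\|_{L^2(0,1)}^2\|\Delta\psi\|_1 .$$

Here $\psi\in H^2$, because $|D^2\psi|\le C\rho^{-4/5}$ and $N\ge2$. So the right side of (11) is bounded in $L^2(\Omega)$.

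Let $\varphi\in C^\infty(\overline\Omega)$ vanish near $S$. Integrating by parts and letting $\varepsilon\to0$, we obtain

$$\Big|\int_\Omega\nabla a\cdot\nabla\varphi+\int_\Omega\dot Z\,\Delta\psi\,\varphi\Big|\le C\|\varphi\|_p,$$

with $p=2$ in case (A) and $p=1$ otherwise, and with $C$ independent of $\varphi$. Such $\varphi$ are dense in $H^1$, since $N\ge2$. Also $\dot Z\Delta\psi\in L^2$ in all three cases. Thus $a$ is a weak Neumann solution with $\Delta a\in L^2$, so $a\in H^2$ and $\partial_\nu a=0$.

In cases (B) and (C) we obtain in addition $\Delta a=J\dot W\Delta\psi+O(1)$. In case (B) this is bounded. In case (C) we have $r\asymp|x-x_i|$ at $t=\psi(x)$, and $\Delta\psi(x_0)>0>\Delta\psi(x_1)$. So (10) gives

$$\Delta a=2J\log\frac{|x-x_1|}{|x-x_0|}+O(1).\qquad∎$$

*Proof of Theorem 2.* By Propositions 4 and 5(A), we need only a sweep of order $6/5$. Let $d$ be the distance to $\partial\Omega$, let $\Pi$ be the nearest point projection, and let $f$ be a Morse function on $\partial\Omega$. The function $f\circ\Pi+d^2$, defined near $\partial\Omega$, extends from a smaller collar to a Morse function $\psi_0$ on $\overline\Omega$.

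Near each critical point $p$ there are coordinates in which $\psi_0=\psi_0(p)+Q(y)$, with $Q=\sum\pm y_j^2$. If $p\in\partial\Omega$, we take $y_N=d$ and let the other coordinates depend only on $\Pi(x)$.

Replace $Q(y)$ by $\theta(|y|)Q(y)/|y|^2$. Here $\theta$ is smooth with $\theta'>0$ on $(0,\infty)$, and $\theta(\varrho)$ equals $\varrho^{6/5}$ near $0$ and $\varrho^2$ beyond a small radius. This amounts to composing $Q$ with a radial diffeomorphism of the punctured ball, so it creates no critical points. The new function is even in $y_N$, which preserves the Neumann condition, and it is homogeneous of degree $6/5$ near $0$. An affine normalization of its range gives the sweep. ∎

*Proof of Theorem 3.* Part (i) follows from Propositions 4 and 5(C), because $h-\Delta a$ is bounded.

For (ii), consider on the closed unit ball

$$\psi(x)=\frac12+\frac{x_N}{1+|x|^2}.$$

It has range $[0,1]$ and zero normal derivative. Its only critical points are the nondegenerate extrema $\pm e_N$. By uniqueness of collars, a diffeomorphism of $\overline\Omega$ onto the closed ball can be chosen to carry normal directions to normal directions. Pulling back $\psi$ gives a sweep as in Proposition 5(B), and Proposition 4 then gives a bounded degenerate $h$. ∎
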